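# Uncomputable Free Energy of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear networks trained with weight decay have been solved exactly for scalar labels and for whitened inputs. Whether a solution exists for general data with many outputs has remained open. We prove that none exists, in the following sense: with two or more hidden layers, no algorithm can approximate the high-dimensional limit of the optimal loss per dimension, even for nearly white Gaussian inputs. The result needs no complexity assumption. The limiting test error and Bayesian free energy are also uncomputable. At finite size, training is $\exists\mathbb R$-complete, and the optimal predictors can have the topology of any algebraic subset of a sphere defined over the rationals.

The deep linear network is the standard solvable model of deep learning. Without regularization, its landscape is well understood [1, 2]. With weight decay and a scalar label, the global minima reduce to one order parameter [3], whose effective loss has a first-order phase transition once there are two hidden layers [4]. Many outputs can be handled if the inputs are whitened [5, 6], or if the input covariance is aligned with the input-output covariance [7]. High-dimensional Bayesian theories are available for a bounded number of outputs [8, 9]. Ziyin, Li and Meng [3] posed the problem of proving "whether an exact solution exists or not when $y$ is high-dimensional." Known obstructions concern other models. Training is NP-hard for diagonal linear networks, through $\ell_p$ regression [10]. It is complete for the existential theory of the reals, $\exists\mathbb R$, for specially wired linear networks [11] and fully connected ReLU networks [12]. For unregularized fully connected linear networks it is tractable [13].

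Here we answer the question in the negative. An exact solution should, at the least, allow one to evaluate the loss of a large system. We show that no procedure does so, whatever its running time. For fully connected linear networks with squared loss and weight decay,

1. we derive a matrix-valued effective loss (Theorem 1), which accounts for the solvable cases (Theorem 2);
2. we show that the set of optimal predictors is topologically universal (Theorem 3) and that training is $\exists\mathbb R$-complete (Theorem 4);
3. we show that in the high-dimensional limit:
   - (a) the optimal loss encodes the halting problem and cannot be approximated (Theorem 5);
   - (b) it cannot be approximated even for inputs arbitrarily close to white (Theorem 6);
   - (c) the test error and the Bayesian free energy cannot be approximated either (Theorem 7).

Appendix A contains the precise statements and all proofs. Item 3 uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [14]. We know of no earlier $\exists\mathbb R$-hardness or undecidability result for this model.

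## Results

**Formal framework.** A *task* is a pair of rational matrices $X\in\mathbb Q^{d_0\times n}$ and $Y\in\mathbb Q^{d\times n}$. A network with $D$ hidden layers of width $h$ and weights $w=(W_1,\dots,W_{D+1})$ computes $M=W_{D+1}\cdots W_1$. Its loss is

$$\ell(w,\gamma)=\|MX-Y\|^2+\gamma\sum_{i=1}^{D+1}\|W_i\|^2,\tag{1}$$

where $\gamma>0$ and $\|\cdot\|$ is the Frobenius norm. We write $\ell_0(w)$ for the first term. It is the squared error on the $n$ columns of the task. It is also the population error for Gaussian data $x=Xg$, $y=Yg$ with $g\sim\mathcal N(0,I_n)$. We set $A=XX^T$ and $B=YX^T$. The map $M$ of a global minimum is an *optimal predictor*.

The simplest high-dimensional limit repeats a fixed covariance structure.

**Definition 1.** The $m$-fold task is $(X\otimes I_m,\,Y\otimes I_m)$, trained at width $hm$. Its optimal loss is $L_m(\gamma)$. The *free energy* of the task is $f(\gamma)=\lim_{m\to\infty}L_m(\gamma)/m$.

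The network thus sees $m$ independent copies of one Gaussian problem. Placing networks side by side gives $L_{m+m'}\le L_m+L_{m'}$. Hence the limit exists and equals $\inf_mL_m/m\le\|Y\|^2$.

**Definition 2.** A sequence $q_m$ that depends on rational input data has a *computable limit* if some algorithm, given the data and a rational $\varepsilon>0$, returns a number within $\varepsilon$ of the interval $[\liminf q_m,\limsup q_m]$.

This asks very little. Any formula that can be evaluated to a guaranteed accuracy qualifies, including any explicit finite-dimensional semialgebraic variational problem. Each individual $L_m$ is computable, by Tarski's decision procedure.

**Solvable cases.** For $D\ge1$, define the $d\times d$ effective loss

$$\bar\ell(t)=\gamma Dt^{1/D}I-tB(tA+\gamma I)^{-1}B^T,\qquad t\ge0.\tag{2}$$

For $d=1$ this is the noiseless effective loss of [4], after a change of variable. Theorem 1 shows that training chooses orthonormal output directions $u_k$ and an amplitude $t_k$ for each, at cost $\sum_ku_k^T\bar\ell(t_k)u_k$. For scalar, whitened or aligned data, the matrices $\bar\ell(t)$ commute. The directions then decouple, and $f=L_1$. The same identity holds when the problem is convex in $M$.

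**Networks of finite size.** Our negative results concern two settings:

- *deep:* $D\ge2$ is fixed and $h\ge d$, so there is no bottleneck;
- *narrow:* $D=1$, and the width $h$ is specified together with the task.

In both, any system of quadratic equations on a sphere can be written into the data so that its solutions become the optimal predictors. This is a universality theorem in the style of Mnëv [15]. It implies that deciding whether a given loss is attainable is $\exists\mathbb R$-complete, and so is not in NP unless $\mathrm{NP}=\exists\mathbb R$.

**The high-dimensional limit.** With $m$ copies, the unknowns written into the data become $m\times m$ matrices, which need not commute. The network can then lower its loss by mixing statistically independent copies. For suitable tasks, finding the best mixture amounts to finding the best entangled strategy in a two-player game (Table 1).

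| linear network | two-player game |
|---|---|
| output directions with a common amplitude | outcome of a measurement |
| orthogonality of output directions | rules of the game |
| number of copies $m$ | local dimension of the shared state |
| loss attains its lower bound | players never lose |

*Table 1: The correspondence used in Theorem 5.*

It follows that $f$ is uncomputable. In particular, no computable system size guarantees that $L_m/m$ is within $\varepsilon$ of its limit. Undecidability in a thermodynamic limit is known for the spectral gap of lattice Hamiltonians [16]. There the energy density remains computable, whereas here it does not.

**Coexistence of many phases.** The mechanism is already visible for one output. When $D\ge2$, the penalty $t^{1/D}$ in Eq. (2) is a positive mixture of the functions $t/(t+s)$, and so is the data term. An infinite power-law spectrum can make the two cancel up to a constant, so that all positive amplitudes are equally good. If we restrict the input to the span of $q$ of the corresponding predictors, exactly those $q$ phases survive. For $D=2$, $\gamma=1$ and $q=2$, this produces a task with

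$$\bar\ell(\rho^2)=-1+\frac{2(\rho-1)^2(\rho-2)^2(5\rho+1)}{5\rho^4+59\rho^2+8}.$$

With many outputs, phase $j$ can be made available only to the directions in a prescribed subspace $S_j$. The loss then attains its lower bound precisely when $S_1\cup\dots\cup S_q$ contains an orthonormal basis. All our reductions pass through this geometric question.

**Finite samples and Bayesian learning.** Replica calculations usually take the sample size proportional to the dimension. Fix an integer $\alpha\ge2$ and draw $\alpha nm$ independent Gaussian samples from the $m$-fold task. Let $\hat\ell_0(w)$ be their mean squared error. For $0<T<1$, give the weights independent $\mathcal N(0,T/(2m))$ priors, and define

$$F_m(\alpha,T)=-\frac{T}{m^2}\,\mathbb E_{\rm data}\log\mathbb E_{\rm prior}\,e^{-m\hat\ell_0(w)/T}.\tag{3}$$

The prior variance is inversely proportional to the width. The likelihood has noise variance $\alpha nT/2$, independent of $m$. At zero temperature we set $F_m(\alpha,0)=\mathbb E\min_w(\hat\ell_0+\|w\|^2)/m$. By Theorem 7, no effectively evaluable formula gives the limit of $F_m$ for all tasks, $\alpha$ and $T$.

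## Discussion

Linear regression is solvable, and so is one hidden layer without a bottleneck. Adding a second hidden layer, or a bottleneck, makes the free energy uncomputable. Assumptions on the data such as those in [3, 5, 7] therefore cannot simply be removed. Our theorems concern algorithms that must work for every task, and they leave room for formulas for particular ensembles. Three questions remain:

1. Is there a single task whose free energy is an uncomputable number?
2. Is the existence of a first-order transition of $f$ at a given $\gamma$ undecidable?
3. Is the limit of Eq. (3) computable above an explicit temperature?

## A. Main Results

### A.1 Theorem Statements

The first theorem eliminates the weights.

**Theorem 1.** *Let $D\ge1$ and $\nu=\min(h,d)$. Then*

$$L_1=\|Y\|^2+\min\sum_{k=1}^{\nu}u_k^T\bar\ell(t_k)u_k,\tag{4}$$

*where the minimum is over orthonormal $u_1,\dots,u_\nu\in\mathbb R^d$ and $t_k\ge0$. The optimal predictors are exactly the matrices $\sum_kt_ku_ku_k^TB(t_kA+\gamma I)^{-1}$ obtained from minimizers of Eq. (4). Some global minimum has $\|W_i\|_{\rm op}^2\le\|Y\|_{\rm op}^2/(\gamma D)$ for all $i$.*

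The theorem applies to the $m$-fold task, with $\nu m$ directions and effective loss $\bar\ell(t)\otimes I_m$.

**Theorem 2.** *We have $L_m=mL_1$ for all $m$, and so $f$ is computable, in each of these cases: (a) $D=0$; (b) $D=1$ and $h\ge d$; (c) $d=1$; (d) $A$ commutes with $B^TB$.*

Case (d) includes every task in which the nonzero eigenvalues of $A$ are equal.

From now on $\gamma=1$ unless it is displayed. Any other positive rational value is equivalent: write $\gamma=\sum_ic_i^2$ with rational $c_i$ and concatenate the datasets $(c_iX,c_iY)$. Theorems 3, 4, 5 and 7 hold in both the deep and the narrow setting.

**Theorem 3.** *Let $Z$ be a nonempty subset of a unit sphere defined by polynomial equations with rational coefficients. There is a task whose set of optimal predictors is homeomorphic to $Z$.*

**Theorem 4.** *Given a task and a rational number $c$, deciding whether $L_1\le c$ is $\exists\mathbb R$-complete.*

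The next theorem is our main result.

**Theorem 5.** *There is an algorithm that maps each Turing machine $\mathcal M$ to a task and a rational number $c$ such that $f=c$ if $\mathcal M$ halts and $f>c$ otherwise. Moreover, $L_m/m$ does not have a computable limit.*

The solvability of whitened data does not extend to any neighborhood.

**Theorem 6.** *Fix $D\ge2$ and a rational $\kappa>1$. Then $L_m/m$ does not have a computable limit even on tasks with $h=d$ in which the nonzero eigenvalues of $A$ are within a factor $\kappa$ of one another.*

Finally, let $e_m(\gamma)$ be the test error $\ell_0/m$ at an arbitrarily chosen global minimum of the $m$-fold task.

**Theorem 7.** *None of $e_m(\gamma)$, $F_m(\alpha,0)$ and $F_m(\alpha,T)$ with $T>0$ has a computable limit. The input consists of the task, the width and the displayed parameters.*

We use three known results. Throughout, "projection" means orthogonal projection.

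**Fact 1** (see [17]). If $M=W_{D+1}\cdots W_1$ has singular values $\sigma_k$, then $\sum_i\|W_i\|^2\ge(D+1)\sum_k\sigma_k^{2/(D+1)}$.

**Fact 2** ([18]). Deciding whether finitely many rational polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete.

A *game* consists of finite sets of questions and answers, a distribution on pairs of questions $(x,y)$, and a list of losing quadruples $(x,y,a,b)$ with $(x,y)$ in the support. A *strategy* of dimension $k$ consists of positive semidefinite complex $k\times k$ matrices $Q^x_a$ and $\tilde Q^y_b$ with $\sum_aQ^x_a=\sum_b\tilde Q^y_b=I$. It answers $(a,b)$ to $(x,y)$ with probability $\operatorname{tr}(Q_a^x\tilde Q_b^y)/k$.

**Fact 3** ([14]). An algorithm maps each Turing machine $\mathcal M$ to a game with the following properties. If $\mathcal M$ halts, some strategy consisting of projections never loses. Otherwise, every strategy loses with probability at least $1/2$.

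These are the strategies that use a maximally entangled state, so the second assertion is a special case of the soundness proved in [14]. The perfect strategies of [14] are finite-dimensional and synchronous, and can therefore be taken in the above form [19].

### A.2 Proof of Theorem 1

*Proof.* Let $M=\sum_{k\le\nu}u_kv_k^T$ with orthonormal $u_k$ and arbitrary $v_k\in\mathbb R^{d_0}$. A network made of $\nu$ parallel paths, each balanced across the layers, computes $M$ with loss

$$\|Y\|^2+\sum_k\Big[v_k^TAv_k-2u_k^TBv_k+\gamma(D+1)\|v_k\|^{2/(D+1)}\Big].\tag{5}$$

Conversely, the singular value decomposition writes the map of any network in this form. By Fact 1, the loss of that network is at least (5). Training is therefore equivalent to minimizing (5).

By the inequality of arithmetic and geometric means,

$$(D+1)\|v\|^{2/(D+1)}=\min_t\big(\|v\|^2/t+Dt^{1/D}\big).$$

The minimum is at $t^{1/D}=\|v\|^{2/(D+1)}$, where $t=0$ is allowed only for $v=0$ and has value zero. For a unit vector $u$ and $t>0$,

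$$\min_v\big[v^TAv-2u^TBv+\gamma\|v\|^2/t\big]+\gamma Dt^{1/D}=u^T\bar\ell(t)u,\tag{6}$$

with unique minimizer $v=t(tA+\gamma I)^{-1}B^Tu$. This gives Eq. (4) and the description of the optimal predictors.

Since $tX^T(tXX^T+\gamma I)^{-1}X\preceq I$, we have

$$\bar\ell(t)\succeq\big(\gamma Dt^{1/D}-\|Y\|_{\rm op}^2\big)I.\tag{7}$$

At a minimizer every term of Eq. (4) is nonpositive, because $\bar\ell(0)=0$. Hence $t_k^{1/D}\le\|Y\|_{\rm op}^2/(\gamma D)$. The parallel network built on the singular value decomposition of an optimal predictor has $\|W_i\|_{\rm op}^2=\max_kt_k^{1/D}$, which proves the last claim. $\square$

### A.3 Proof of Theorem 2

*Proof.* In cases (a) and (b), the $m$-fold problem minimizes a convex function of $M$ with no rank constraint. The penalty is $\gamma\|M\|^2$ in (a) and $2\gamma$ times the nuclear norm in (b). This function is invariant under $M\mapsto(I\otimes O)M(I\otimes O^T)$ for orthogonal $O$. Averaging over $O$ gives a minimizer of the form $M_0\otimes I_m$, so $L_m=mL_1$.

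In cases (c) and (d) with $D\ge1$, the matrices $\bar\ell(t)$ commute. In a common eigenbasis, let $\Lambda$ be diagonal with $\Lambda_{ii}=\min_t\bar\ell(t)_{ii}$. Then $\bar\ell(t)\succeq\Lambda$ for all $t$. By Theorem 1 and Ky Fan's principle, $L_m-m\|Y\|^2$ is at least $m$ times the sum of the $\nu$ smallest $\Lambda_{ii}$. Coordinate vectors attain this bound. $\square$

### A.4 Three Lemmas

We will use the following observation. A rational positive definite matrix can be written as $F^TF$, with $F$ rational and rectangular, in polynomial time. Indeed, take its $LDL^T$ factorization and write each pivot $a/b$ as $ab/b^2$. The binary expansion of $ab$ expresses it as a sum of $O(\log 2ab)$ integer squares.

The first lemma prescribes the coexisting phases. The Gram matrices in its proof are Loewner matrices, a classical tool of rational interpolation [20, 21].

**Lemma 1.** *Let $S_1,\dots,S_q\subseteq\mathbb R^d$ be nonzero subspaces with rational bases. Let $\theta_j=\rho_j^D$ for distinct positive rationals $\rho_j$, and let $\lambda\ge0$ be rational. If $D=1$, assume that $\lambda>0$ and that the sum of the $S_j$ is direct. One can compute in polynomial time a task for which*

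$$G(t):=\bar\ell(t)+\lambda I\succeq0\quad\text{for all }t\ge0,$$

*with $\ker G(\theta_j)=S_j$ and with $G(t)$ nonsingular for every other $t>0$.*

*Proof.* Put $p(t)=\lambda+Dt^{1/D}$. We first give a real vector space $\mathcal H$, vectors $\phi_t\in\mathcal H$ for $t>0$, positive semidefinite bilinear forms $\mathsf a,\mathsf k$ and a linear form $\mathsf b$ such that

$$\mathsf a(\phi,\phi_t)+\mathsf k(\phi,\phi_t)/t=\mathsf b(\phi)\quad\text{for all }\phi\in\mathcal H,\qquad\mathsf b(\phi_t)=p(t).\tag{8}$$

For $D=1$, take $\mathcal H=\mathbb R^2$ and $\phi_t=(1,t)$. Let $\mathsf a=\operatorname{diag}(\lambda,0)$, $\mathsf k=\operatorname{diag}(0,1)$ and $\mathsf b=(\lambda,1)$.

For $D\ge2$, let $\mathcal H$ be the span of the functions $\phi_t(s)=t/(t+s)$ on $[0,\infty)$. Set

$$d\mu=\lambda\delta_0+\tfrac D\pi\sin\big(\tfrac\pi D\big)s^{1/D-1}ds,$$

$$\mathsf a(\phi,\psi)=\int\phi\psi\,d\mu,\qquad\mathsf k(\phi,\psi)=\int s\phi\psi\,d\mu,\qquad\mathsf b(\phi)=\int\phi\,d\mu.$$

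All these integrals converge. Equation (8) follows from $(1+s/t)\phi_t(s)=1$ and from Euler's integral $\int_0^\infty\phi_t(s)s^{\beta-1}ds=\pi t^\beta/\sin(\pi\beta)$ for $0<\beta<1$. In this case both forms are positive definite. The $\phi_t$ are linearly independent, since their poles differ.

In either case, Eq. (8) and symmetry give

$$\mathsf k(\phi_t,\phi_{t'})=tt'\,\frac{p(t)-p(t')}{t-t'},\qquad\mathsf a(\phi_t,\phi_{t'})=p(t')-\frac{\mathsf k(\phi_t,\phi_{t'})}{t},\tag{9}$$

with $\mathsf k(\phi_t,\phi_t)=t^{1+1/D}$ by continuity. These numbers are rational at the nodes $\theta_j$.

Extend $\mathsf a$ and $\mathsf k$ to $\mathbb R^d\otimes\mathcal H$ using the Euclidean product on $\mathbb R^d$, and set $\mathsf b(u\otimes\phi)=\mathsf b(\phi)u$. Then $\|\xi\|_t^2=\mathsf a(\xi,\xi)+\mathsf k(\xi,\xi)/t$ defines a norm. Let

$$\mathcal X=\bigoplus_jS_j\otimes\phi_{\theta_j},$$

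with the basis induced by those of the $S_j$. Let $\hat A,\hat K,\hat B$ be the rational matrices of $\mathsf a,\mathsf k,\mathsf b$ in this basis. Both $\hat A$ and $\hat K$ are positive definite; for $D=1$ this uses the two extra assumptions. Factor $\hat K=F^TF$ and $\hat A=H^TH$ over the rationals, and define

$$X=F\hat K^{-1}H^T,\qquad Y=\hat B\hat A^{-1}H^T.$$

Let $\xi\in\mathcal X$ have coordinate vector $z$, and put $v=Fz$. Then $X^Tv=Hz$, and so

$$v^TAv=\mathsf a(\xi,\xi),\qquad Bv=\mathsf b(\xi),\qquad\|v\|^2=\mathsf k(\xi,\xi).$$

A component of $v$ orthogonal to the range of $F$ is annihilated by $X^T$ and only increases $\|v\|$. Equations (6) and (8) therefore give, for every unit vector $u$ and $t>0$,

$$u^TG(t)u=\min_{\xi\in\mathcal X}\big[\|\xi\|_t^2-2u^T\mathsf b(\xi)+p(t)\big]=\min_{\xi\in\mathcal X}\|\xi-u\otimes\phi_t\|_t^2.\tag{10}$$

This is nonnegative. It vanishes exactly when $u\otimes\phi_t=\sum_js_j\otimes\phi_{\theta_j}$ for some $s_j\in S_j$. For $D\ge2$, independence of the $\phi_t$ shows that this means $t=\theta_j$ and $u\in S_j$ for some $j$. For $D=1$, it means $u=\sum_js_j$ and $\sum_j(t-\theta_j)s_j=0$, and directness gives the same conclusion. Finally, $G(0)=\lambda I$. $\square$

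Now let $S_1,\dots,S_q\subseteq\mathbb R^r$, with projections $\Pi_j$. A *splitting at level $m$* is a tuple of mutually orthogonal projections $V_j$ on $\mathbb R^r\otimes\mathbb R^m$ that sum to $I$ and have ranges in $S_j\otimes\mathbb R^m$. We usually omit factors $\otimes I_m$.

The *lift* of the $S_j$ consists of the ranges $S_j'$ of the maps

$$J_ju=\tfrac1{\sqrt2}\big(\Pi_ju,\ e_j\otimes\Pi_ju\big)\in\mathbb R^r\oplus(\mathbb R^q\otimes\mathbb R^r).$$

The $S_j'$ have rational bases if the $S_j$ do, and their sum is direct. Also,

$$J_j^TJ_j=\Pi_j,\qquad J_i^TJ_j=\tfrac12\Pi_i\Pi_j\quad(i\ne j).\tag{11}$$

**Lemma 2.** *Given nonzero rational subspaces $S_1,\dots,S_q\subseteq\mathbb R^r$, one can compute in polynomial time, in either setting, a task with $L_m\ge m(\|Y\|^2-r)$ for all $m$. Equality holds if and only if a splitting at level $m$ exists. If it holds for $m=1$, the set of optimal predictors is homeomorphic to the set of splittings at level $1$.*

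*Proof.* Use Lemma 1 with $\lambda=1$ and $\rho_j=j$. In the deep setting, apply it to the $S_j$. In the narrow setting, apply it to their lift and take $h=r$. In both cases $\nu=r$, so Theorem 1 gives

$$L_m-m(\|Y\|^2-r)=\min\sum_{k=1}^{rm}u_k^TG(t_k)u_k\ge0.\tag{12}$$

The sum vanishes exactly when each $t_k$ is a node $\theta_j$ and $u_k$ lies in the corresponding kernel. Grouping the $u_k$ by $j$ gives mutually orthogonal projections $V_j$ of total rank $rm$. In the deep setting these tuples are precisely the splittings. In the narrow setting, Eq. (11) identifies them with the splittings through $V_j\mapsto J_j^TV_jJ_j$.

For $m=1$, the associated predictor is $M=\sum_j\theta_jV_jB(\theta_jA+I)^{-1}$. For $u\in\ker G(\theta_j)$, the minimizer in Eq. (10) is $u\otimes\phi_{\theta_j}$. Thus, for every $y$, the vector $M^Ty$ is $F$ applied to the coordinates of $\sum_jV_jy\otimes\phi_{\theta_j}$. Since $F$ is injective, $M$ determines every $V_j$. The map from splittings to optimal predictors is therefore a continuous bijection on a compact set, and hence a homeomorphism. $\square$

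A *measurement system* has finitely many sites $x$. Each site has a space $E_x=\mathbb R^{k_x}$ and its own finite set of outcomes. For outcomes $a,b$ at distinct sites $x,y$, a rational matrix $C_{ab}=C_{ba}^T:E_y\to E_x$ is given; unspecified matrices are zero. A *solution at level $m$* assigns to each outcome $a$ of $x$ a projection $P_a$ on $E_x\otimes\mathbb R^m$, such that

$$\sum_{a\text{ at }x}P_a=I\quad\text{for every }x,\qquad P_aC_{ab}P_b=0\quad\text{for }a,b\text{ at distinct sites}.$$

**Lemma 3.** *From a measurement system one can compute in polynomial time rational subspaces whose splittings are, at every level, homeomorphic to its solutions.*

*Proof.* Put $C_{ab}=0$ when $a$ and $b$ share a site. Choose a rational $\eta>0$ so small that the block matrix $I+\eta C$ is positive definite. Factoring it gives a space $E_*$ and rational maps $N_a:E_x\to E_*$, for $a$ at $x$, with $N_a^TN_b=\delta_{ab}I+\eta C_{ab}$. In $\mathbb R^r=(\bigoplus_xE_x)\oplus E_*$, define the isometries

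$$\iota_a^\pm u=\tfrac1{\sqrt2}(u,\pm N_au),\qquad u\in E_x.$$

Our subspaces are $E_*$ and the ranges of all the $\iota_a^\pm$. For signs $\sigma,\tau$,

$$(\iota_a^\sigma)^T\iota_b^\tau=\begin{cases}\delta_{\sigma\tau}I&a=b,\\ I/2&a\ne b\text{ at the same site},\\ \sigma\tau\eta\,C_{ab}/2&a,b\text{ at distinct sites}.\end{cases}\tag{13}$$

Given a solution, the projections $V_a^\pm=\iota_a^\pm P_a(\iota_a^\pm)^T$ are mutually orthogonal by Eq. (13). Their sum is $I\oplus\sum_aN_aP_aN_a^T$. The complementary projection thus has range in $E_*\otimes\mathbb R^m$ and completes a splitting.

Conversely, in any splitting, $V_a^\pm=\iota_a^\pm P_a^\pm(\iota_a^\pm)^T$ for some projections $P_a^\pm$. Put $P_a=(P_a^++P_a^-)/2$. The $E_x$ diagonal block of $\sum_jV_j=I$ reads $\sum_{a\text{ at }x}P_a=I$. By Eq. (13), orthogonality gives $P_aC_{ab}P_b=0$ across sites and $P_aP_b=0$ for $a\ne b$ within a site. Hence $P_a^2=P_a$. Since $P_a-P_a^2=(P_a^+-P_a^-)^2/4$, we get $P_a^+=P_a^-=P_a$. The two constructions are continuous and mutually inverse. $\square$

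### A.5 Proof of Theorems 3 and 4

*Proof.* We build a measurement system whose solutions at level $1$ correspond to the common zeros of given quadratic polynomials on the unit sphere of $\mathbb R^k$.

Every site has the space $\mathbb R\oplus\mathbb R^k$, with first basis vector $e_0$, and three outcomes labelled $+,-,\circ$. One site is central. Between the central site and each other site, put $C_{ab}=I$ whenever the labels differ. This forces all sites to carry the same projections $P_+,P_-,P_\circ$. The pairs with equal labels remain free, so each further site lets us impose an equation $P_aCP_a=0$ with any rational $C$. We impose

$$P_\circ e_0e_0^TP_\circ=0,\qquad P_\pm\operatorname{diag}(1,-I_k)P_\pm=0.$$

By the second equation, the range of $P_\pm$ meets $e_0^\perp$ only in zero. It is therefore either zero or spanned by $(1,z_\pm)$ with $\|z_\pm\|=1$. In the latter case $P_\pm e_0=(1,z_\pm)/2$. The first equation says $P_+e_0+P_-e_0=e_0$. Hence both projections are nonzero and $z_-=-z_+$. Conversely, each unit vector $z=z_+$ gives exactly one solution.

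A quadratic equation in $z$ has the form $(1,z)^TC(1,z)=0$. This is equivalent to $P_+CP_+=0$, which we impose with one more site. The whole construction takes polynomial time.

For Theorem 4, add a slack coordinate to turn the ball in Fact 2 into a sphere. Lemmas 2 and 3 then produce a task with $L_1\le\|Y\|^2-r$ if and only if the equations have a solution. For membership in $\exists\mathbb R$, Theorem 1 lets us assume $h\le d$. The question is then whether the polynomial inequality $\ell(w,1)\le c$ is satisfiable.

For Theorem 3, choose an integer $s$ such that the equations of $Z$ have degree at most $s^2$. The map $z\mapsto(\zeta_i)_{1\le i\le s^2}$ with $\zeta_i=z^{\otimes i}/s$ embeds $Z$ in a unit sphere. Its image is cut out by $s^2\|\zeta_1\|^2=1$, by $\zeta_{i+1}=s\,\zeta_i\otimes\zeta_1$, and by the original equations, which are now affine. Apply the construction above and Lemmas 2 and 3. $\square$

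### A.6 Proof of Theorem 5

Take the game of $\mathcal M$ from Fact 3. Form a measurement system with one site for each question of each player, with $E_x=\mathbb R$ and with the answers as outcomes. Put $C_{ab}=1$ if $a$ and $b$, together with their questions, form a losing quadruple. Let $S_1,\dots,S_q\subseteq\mathbb R^r$ be the subspaces given by Lemma 3.

If $\mathcal M$ halts, these subspaces have a splitting at some level. Indeed, two projections whose product has zero trace have zero product, so a perfect strategy satisfies the constraints. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ makes it a solution at level $2k$.

We need a converse that tolerates errors of order $o(m)$.

**Lemma 4.** *Let $G(t)\succeq0$ be continuous on $[t_0,\infty)$, with least eigenvalue tending to infinity. Suppose it is nonsingular except at $\theta_1,\dots,\theta_q$, where its kernels are either the above $S_j$ or their lifts. Suppose that, along some sequence, there are levels $m$, orthonormal vectors $u_1,\dots,u_N$ and amplitudes $t_1,\dots,t_N\ge t_0$ with*

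$$N\ge(r-o(1))m,\qquad\sum_{k=1}^Nu_k^T\big(G(t_k)\otimes I_m\big)u_k=o(m).$$

*Then $\mathcal M$ halts.*

*Proof.* In the unlifted case put $J_j=\Pi_j$. In both cases $J_jJ_j^T$ projects onto $\ker G(\theta_j)$, and $\Pi_i\Pi_j=\chi J_i^TJ_j$ for $i\ne j$, with $\chi\in\{1,2\}$. For matrices of bounded operator norm, write $U\approx U'$ if $\|U-U'\|^2=o(m)$. This relation is preserved by sums and products.

For each $\delta>0$ there is a constant $c_\delta$ such that every $t\ge t_0$ has an index $j(t)$ with

$$I-J_{j(t)}J_{j(t)}^T\preceq c_\delta G(t)+\delta I.$$

At $t=\theta_j$ this holds without $\delta$, so by continuity it holds in a neighborhood of $\theta_j$. Outside these neighborhoods $G$ is uniformly positive definite. The inequality survives tensoring with $I_m$, with the same constant.

Let $V_j$ project onto the span of the $u_k$ with $j(t_k)=j$. Then

$$\sum_j\|(I-J_jJ_j^T)V_j\|^2\le c_\delta\,o(m)+\delta N.$$

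We have $N=O(m)$. Letting $\delta\to0$ slowly enough along the sequence gives $J_jJ_j^TV_j\approx V_j$.

Put $R_j=J_j^TV_jJ_j$. Then $0\preceq R_j\preceq\Pi_j$ and $\sum_j\operatorname{tr}R_j=N-o(m)$. For $i\ne j$,

$$R_iR_j=\chi J_i^T(V_iJ_iJ_i^T)(J_jJ_j^TV_j)J_j\approx\chi J_i^TV_iV_jJ_j=0.$$

In particular $\operatorname{tr}(R_iR_j)=o(m)$, by the Cauchy–Schwarz inequality. Using $\operatorname{tr}R_j^2\le\operatorname{tr}R_j$, we obtain

$$\Big\|I-\sum_jR_j\Big\|^2\le rm-\sum_j\operatorname{tr}R_j+o(m)\le o(m).\tag{14}$$

Since $E_x=\mathbb R$, each $\iota_a^\pm$ is a unit vector. The corresponding $R_j$ equals $\iota_a^\pm(\iota_a^\pm)^T\otimes P_a^\pm$ with $0\preceq P_a^\pm\preceq I_m$. Put $P_a=(P_a^++P_a^-)/2$. The $E_x$ block of Eq. (14) gives $\Sigma_x:=\sum_{a\text{ at }x}P_a\approx I$. For a losing pair $a,b$, the inner products in Eq. (13) are nonzero, so $R_iR_j\approx0$ gives $P_aP_b\approx0$.

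It remains to normalize. Define $U_x=\max(\Sigma_x,1)^{-1/2}$ by functional calculus. Then $U_x\approx I$ and $U_x\Sigma_xU_x\preceq I$. Set $Q_a=U_xP_aU_x$, and add the remainder $I-U_x\Sigma_xU_x\approx0$ to one outcome at each site. This is a strategy with $Q_a\approx P_a$. Its losing probability is at most the sum of $\operatorname{tr}(Q_aQ_b)/m$ over the losing pairs, which is $o(1)$. By Fact 3, $\mathcal M$ halts. $\square$

*Proof of Theorem 5.* Apply Lemma 2 to the $S_j$ and put $c=\|Y\|^2-r$, so that $f\ge c$. If $\mathcal M$ halts, then $L_m=mc$ for some $m$, and so $f=\inf_mL_m/m=c$. If $f=c$, the minimum in Eq. (12) is $o(m)$. Lemma 4, with $t_0=0$ and $N=rm$, shows that $\mathcal M$ halts.

Suppose that $L_m/m$ had a computable limit. Run $\mathcal M$, and in parallel approximate $f$ with increasing accuracy. Either $\mathcal M$ stops, or some approximation certifies $f>c$. This would decide the halting problem. $\square$

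### A.7 Proof of Theorem 6

*Proof.* Apply Lemma 1 to the lift of the subspaces of Section A.6, with $h=d$ and rational $\lambda\in[0,1]$. Write $G_\lambda,Y_\lambda,f_\lambda$ for the resulting objects.

The nonzero eigenvalues of $A=F\hat K^{-1}\hat A\hat K^{-1}F^T$ are those of $\hat K^{-1}\hat A$. Let $\Gamma$ be the Gram matrix of the union of the chosen bases of the $S_j'$. It is invertible because their sum is direct. As all nodes tend to $1$, Eq. (9) gives $\hat K\to\Gamma$ and $\hat A\to(\lambda+D-1)\Gamma$, uniformly in $\lambda$. For nodes close enough to $1$, the eigenvalue condition therefore holds for every $\lambda\in[0,1]$.

We claim that, for any fixed nodes, $\mathcal M$ halts if and only if

$$f_\lambda\le\|Y_\lambda\|^2-\lambda r\quad\text{for all rational }\lambda\in(0,1].\tag{15}$$

If $\mathcal M$ halts, a splitting supplies $rm$ orthonormal directions that contribute $-\lambda$ each to Eq. (4). Completing them to a basis with directions of amplitude zero proves (15).

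Conversely, assume (15). The space $\mathcal X$ and the matrices $\hat K,F$ do not depend on $\lambda$, while the norm $\|\cdot\|_t$ increases with $\lambda$. Equation (10) thus gives $G_\lambda\succeq G_0$. Moreover, $B=\hat B\hat K^{-1}F^T$ is bounded uniformly in $\lambda$, and $\bar\ell(t)\succeq(Dt^{1/D}-t\|B\|_{\rm op}^2)I$. Since $D\ge2$, there is a $t_0>0$, smaller than all nodes and independent of $\lambda$, such that $\bar\ell(t)\succeq0$ on $[0,t_0]$.

For each $\lambda$, choose $m$ with $L_m/m\le\|Y_\lambda\|^2-\lambda r+\lambda^2$. Take a minimizer in Theorem 1 and discard the directions with $t_k<t_0$. This does not increase the sum in Eq. (4). The remaining $N\le dm$ directions satisfy

$$0\le\sum_ku_k^TG_0(t_k)u_k\le\sum_ku_k^TG_\lambda(t_k)u_k\le\lambda(N-rm+\lambda m).$$

Hence $N\ge(r-\lambda)m$, and the first sum is at most $\lambda dm$. Letting $\lambda\to0$ and applying Lemma 4 to $G_0$ shows that $\mathcal M$ halts. This proves the claim.

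Suppose that the limit were computable on the stated tasks. Enumerate all nodes and positive $\lambda\le1$ whose task meets the eigenvalue condition, which is decidable. Approximate all the corresponding $f_\lambda$ in parallel with increasing accuracy. A violation of (15) is eventually certified if and only if $\mathcal M$ does not halt. Running $\mathcal M$ alongside would decide the halting problem. $\square$

### A.8 Proof of Theorem 7

*Proof.* We show that a computable limit for any of the three sequences would allow us to approximate $f=f(1)$, contradicting Theorem 5.

*Test error.* For $\beta\ge0$, let $g_m(\beta)=\min_w(\beta\ell_0+\|w\|^2)/m$ on the $m$-fold task. These concave functions converge pointwise to $g(\beta)=\beta f(1/\beta)$, with $g(0)=0$ and $g(\beta)\le\beta\|Y\|^2$. The number $e_m(1/\beta)\ge0$ is a supergradient of $g_m$ at $\beta$. Hence every point between its lower and upper limits is a supergradient of $g$ at $\beta$.

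Let $s_i$ be such a point for $\beta=i/K$, where $i=1,\dots,K$, and put $s_0=\|Y\|^2$. Then

$$s_i/K\le g(i/K)-g((i-1)/K)\le s_{i-1}/K.$$

Summing over $i$ shows that $K^{-1}\sum_{i=1}^Ks_i$ is within $\|Y\|^2/K$ of $f$. Approximations to the $s_i$ therefore determine $f$ to any accuracy.

*Lower bound on $F_m$.* Let $\omega$ be the smaller of $1$ and the least eigenvalue of the empirical second-moment matrix of the vectors $g\in\mathbb R^{nm}$ that generate the samples. That eigenvalue converges almost surely to $(1-\alpha^{-1/2})^2$ [22], so $\mathbb E\omega$ has the same limit.

The empirical loss $\hat\ell=\hat\ell_0+\|w\|^2$ satisfies $\hat\ell\ge\omega L_m$ and $\hat\ell\ge\|w\|^2$. Therefore

$$\hat\ell/T\ge(1/T-1)\,\omega L_m+\|w\|^2.$$

The network has $p_0m^2$ weights, where $p_0$ does not depend on $m$. Gaussian integration gives

$$\mathbb E_{\rm prior}\,e^{-m\hat\ell_0/T}\le T^{-p_0m^2/2}\,e^{-m(1/T-1)\omega L_m}.$$

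It follows that

$$\liminf_mF_m(\alpha,T)\ge(1-T)(1-\alpha^{-1/2})^2f-\tfrac12p_0T\log(1/T).\tag{16}$$

*Upper bound on $F_m$.* Let $w_*$ be the global minimum of the $m$-fold task provided by Theorem 1. Its operator norms are at most $\|Y\|_{\rm op}$. Apply the Gibbs variational inequality to the law of $w_*+\Delta$, where $\Delta$ is drawn from the prior. Its relative entropy with respect to the prior is $m\|w_*\|^2/T$. Averaging over the data gives

$$F_m(\alpha,T)\le\big(\mathbb E\,\ell_0(w_*+\Delta)+\|w_*\|^2\big)/m.$$

Let $M_*$ and $M_\Delta$ be the maps of $w_*$ and $w_*+\Delta$. Independence of the layers gives $\mathbb EM_\Delta=M_*$. The right side is thus at most

$$L_m/m+\|X\|^2\,\mathbb E\|M_\Delta-M_*\|_{\rm op}^2.$$

An $a\times b$ standard Gaussian matrix has expected squared operator norm at most $(\sqrt a+\sqrt b)^2+1$. Hence $\mathbb E\|\Delta_i\|_{\rm op}^2\le3T\max(d_0,h,d)$ for each layer $i$. Expanding the product $M_\Delta$ and using independence again, we obtain

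$$\limsup_mF_m(\alpha,T)\le f+CT,\tag{17}$$

where $C$ can be computed from the task, $D$ and $h$.

At $T=0$, the bounds (16) and (17) hold with $T\log(1/T)=0$. They follow directly from $\hat\ell\ge\omega L_m$ and $\mathbb E\hat\ell(w_*)=L_m$.

Since $f\le\|Y\|^2$, for any $\varepsilon>0$ we can compute a large $\alpha$ and a small $T$ for which both bounds lie within $\varepsilon$ of $f$. A computable limit of $F_m$, at zero or at positive temperature, would therefore approximate $f$ to any accuracy. $\square$
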